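\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Stability of Pseudo-Spherical Contrastive Divergence\\ at a Fixed Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-spherical contrastive divergence (PS-CD) trains energy-based models with a strictly proper score of order $\gamma$, estimating the gradient by a difference of two self-normalized batch averages. Their biases cancel at the data distribution $p$, which is therefore an equilibrium at every batch size. In this paper, we determine when this equilibrium attracts. Batch sizes one and two are always stable. If $\int p^{1-\gamma}=\infty$, then for \emph{every} larger batch size there is a well-specified model in which training almost surely stays away from $p$, even with unlimited data and exact sampling. This covers the spherical score on $\mathbb R^d$. If the integral is finite, all sufficiently large batch sizes are stable. For Gaussian data and $1/3\le\gamma<1$ we find the threshold with its constant: at $\gamma=1/2$, the unstable batch sizes run from $3$ to $(\frac12+o(1))(9/5)^{d/4}$. Finally, we show that passing the batch loss through a sigmoid restores stability at every batch size, and that no other symmetric rescaling by the two total batch weights does so.
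\end{abstract}

\section{Introduction}

Energy-based models (EBMs) are commonly trained by contrastive divergence (CD) \cite{hinton}, which compares the average energy gradient on data with the same average on model samples. Yu, Song, Song and Ermon \cite{yu} generalized CD to PS-CD, which follows the gradient of the $\gamma$-score \cite{fujisawa}. Each plain average becomes a weighted one, with weights $e^{-\gamma E_\theta}$ normalized within the batch. This makes the gradient estimate biased. The convergence theorem of \cite{yu} controls the bias by letting the batch size grow as the inverse square of the gradient norm, while the image experiments there use fixed batches of $64$ or $128$.

PS-CD has a feature that a bound on the bias does not capture. Both batches have the same size and use the same weight function, so when the model equals the data distribution the two biases cancel exactly. One might conclude that in a well-specified model the batch size affects only the noise. We ask whether this is so: \emph{does the data distribution attract PS-CD at a fixed batch size?}

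The answer depends on whether $\int p^{1-\gamma}$ is finite (Theorem~\ref{thm:dichotomy}), and it is not monotone in the batch size. The cause of instability is that points of very small weight hardly enter a weighted average but still occupy places in the batch. Moving model mass onto such points reduces the effective size of the negative batch, so the two biases no longer cancel. The resulting force can exceed the restoring force of the score. We isolate this effect in an exact identity, which gives the critical batch size with its leading constant (Theorems~\ref{thm:asymptotic} and~\ref{thm:gaussian}). The error it causes can be almost $1/2$ in total variation (Proposition~\ref{prop:tv}).

The same mechanism determines a remedy. Multiplying each update by one scalar, computed from quantities already at hand, gives global convergence at the parametric rate in well-specified exponential families with bounded features, for any batch sizes (Theorem~\ref{thm:sigmoid}). This scalar is unique up to a constant (Theorem~\ref{thm:unique}).

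\section{Preliminaries}

\subsection{Pseudo-Spherical Contrastive Divergence}
Let the target $p$ be a positive density on $\mathcal X\subseteq\mathbb R^d$, and let $q_\theta\propto e^{-E_\theta}$ be the model. Fix $\gamma\ne0$ with $\int p^{1+\gamma}<\infty$, and put $w_\theta=e^{-\gamma E_\theta}$. At each step, PS-CD draws independent batches $x_1^+,\dots,x_N^+\sim p$ and $x_1^-,\dots,x_N^-\sim q_\theta$ and computes
\begin{equation}\label{eq:pscd}
\hat g=\frac{\sum_i w_\theta(x_i^+)\nabla_\theta E_\theta(x_i^+)}{W^+}-\frac{\sum_i w_\theta(x_i^-)\nabla_\theta E_\theta(x_i^-)}{W^-},
\qquad W^\pm=\sum_i w_\theta(x_i^\pm).
\end{equation}
As $N\to\infty$, this converges to the gradient of the negative $\gamma$-score \cite[Theorem 3]{yu}. We keep $N$ fixed and write $h(\theta)=\E\hat g$ for the mean update.

\subsection{Well-Specified Models}
A \emph{linear model} through $p$ has energy $E_\theta=-\log p+\theta^\top T$. Here $\|T\|\le L$, the matrix $\Cov_p(T)$ is positive definite, and $\theta$ ranges over a compact convex set $\Theta$ with $0$ in its interior. The true parameter is $0$. By SGD we mean the iteration $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_t\hat g_t)$, where $\Pi_\Theta$ is the projection. The batches are fresh, the starting point is arbitrary, and the steps are positive and deterministic with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

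Expectations without a subscript are under $p$, or under i.i.d.\ draws from $p$, unless they involve model samples. Define
\[
w=\frac{p^\gamma}{\int p^{1+\gamma}},\qquad H=\E[1/w]=\int p^{1+\gamma}\int p^{1-\gamma}\in[1,\infty],
\]
so that $\E w=1$. For a batch $x_1,\dots,x_N$, write $w_i=w(x_i)$, $s_i=w_i/\sum_jw_j$, and
\[
F(f)=\sum_i s_if(x_i),\qquad S(f)=\sum_i f(x_i).
\]
We write $F_\theta$ when the weights are $w_\theta$. Let $\pi_N$ be the law of the point obtained by drawing a batch from $p$ and selecting $x_i$ with probability $s_i$.

\section{Stability at a Fixed Batch Size}\label{sec:stability}

In this section, we reduce stability to the sign of a quadratic form and then determine that sign. The proofs are given in Appendix~\ref{app:stability}.

\subsection{The Stability Form}

\begin{definition}
For bounded $f$, let $Q_N(f)=\Cov(F(f),S(f))$. The batch size $N$ is \emph{stable} for $(p,\gamma)$ if $Q_N(f)>0$ for all bounded nonconstant $f$. It is \emph{unstable} if $Q_N(f)<0$ for some bounded $f$. We set $\lambda_N=\inf_f Q_N(f)/\Var_{\pi_N}f$, the infimum being over bounded nonconstant $f$.
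\end{definition}

Stability thus asks whether a weighted batch mean is always positively correlated with the unweighted one. The next result justifies the name.

\begin{proposition}\label{prop:jacobian}
In every linear model, $h(0)=0$ and $v^\top\nabla h(0)v=Q_N(v^\top T)$.
\begin{enumerate}
\item If $N$ is stable, then in every linear model $0$ is a locally exponentially stable equilibrium of $\dot\theta=-h(\theta)$.
\item If $N$ is unstable, then there are a one-parameter linear model and $\rho>0$ for which SGD satisfies $\liminf_t|\theta_t|\ge\rho$ almost surely.
\end{enumerate}
\end{proposition}

The formula for $\nabla h$ and part 1 extend, with the same proof, to well-specified energies with bounded first and second derivatives in $\theta$. One takes $T=\nabla_\theta E_\theta$ at the true parameter and assumes $\Cov_p(T)\succ0$.

\subsection{Which Targets Have Stable Batch Sizes}

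\begin{theorem}\label{thm:dichotomy}
The batch sizes $1$ and $2$ are stable for every $(p,\gamma)$. Moreover:
\begin{enumerate}
\item If $\int p^{1-\gamma}=\infty$, then every $N\ge3$ is unstable.
\item If $\int p^{1-\gamma}<\infty$, then $\lambda_N\to1$, so every sufficiently large $N$ is stable.
\end{enumerate}
\end{theorem}

The first case holds whenever $\gamma\ge1$ and $\mathcal X$ has infinite volume. An example is the one-dimensional standard Gaussian with the spherical score $\gamma=1$. For a given $N$, the inequality $Q_N(f)<0$ persists when this Gaussian is restricted to a long enough interval. Instability therefore also occurs with a compact sample space and bounded energies, as assumed in \cite{yu}. There is no conflict with the theorems of \cite{yu}, since they let $N$ grow for a fixed model and our unstable model depends on $N$.

The proof rests on an exact decomposition. Define
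\[
a_N(y)=\E\frac{y}{y+w_2+\dots+w_N},\qquad
U=\frac1{Na_N(w)},\qquad V=(N-1)\Big(\frac{a_{N-1}(w)}{a_N(w)}-1\Big).
\]
By exchangeability, $\pi_N=Na_N(w)\,p$. Writing $\pi=\pi_N$, it follows that $\E_\pi U=\E_\pi V=1$ and
\begin{equation}\label{eq:UV}
\Cov_\pi(U,f)=\E_pf-\E_\pi f,\qquad \Cov_\pi(V,f)=N(\E_{\pi_{N-1}}f-\E_{\pi}f).
\end{equation}
So $U$ measures the mass that the weights overlook, and $V$ measures the effect of losing one point from the batch.

\begin{lemma}\label{lem:decomp}
Let $N\ge3$.
\begin{enumerate}
\item[(a)] For bounded $f$, there is $R_N(f)\ge0$, given by \eqref{eq:R}, such that
\[
Q_N(f)=\Var_\pi f+\Cov_\pi(U,f)\Cov_\pi(V,f)-R_N(f).
\]
\item[(b)] $V$ is a strictly decreasing function of $w$, with $0\le V\le(N-1)(a_N(w)^{-1/(N-1)}-1)$. In particular, $V\in L^2(\pi)$.
\item[(c)] $\E_\pi U^2\le H$, and $\E_\pi U^2=\infty$ if $H=\infty$.
\end{enumerate}
\end{lemma}

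When $H=\infty$, a perturbation of arbitrarily small variance can give the first factor of the product any value, and the product then overwhelms $\Var_\pi f$.

\subsection{The Critical Batch Size}
When $H<\infty$, the competition between these terms can be evaluated asymptotically. Put
\[
\zeta=\frac{w}{w+N},\qquad m_k=N\,\E\zeta^{k+1},\qquad \delta=\E[w\zeta^2].
\]

\begin{theorem}\label{thm:asymptotic}
Along any sequence of triples $(p,\gamma,N)$ with $H<\infty$ and $\delta\log^2(eH)\to0$,
\[
\lambda_N=1-\tfrac12\sqrt{(H-1)(m_2-m_1^2)}+o\big(1+\sqrt{Hm_2}\big).
\]
\end{theorem}

For Gaussian data we can also treat the smaller batch sizes that this hypothesis excludes. This gives the whole picture.

\begin{theorem}\label{thm:gaussian}
Fix $\gamma\in[1/3,1)$, let $p=\mathcal N(0,I_d)$, and put
\[
N_d=\frac12\sqrt{\E[w^{-1}]\,\E[w^3]}=\frac12\left(\frac{(1+\gamma)^2}{(1-\gamma)(1+3\gamma)}\right)^{d/4}.
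\]
For every $\epsilon>0$ and all sufficiently large $d$, every $N$ with $3\le N\le(1-\epsilon)N_d$ is unstable, and every $N\ge(1+\epsilon)N_d$ is stable.
\end{theorem}

The usual criterion for accurate importance sampling is $N\gg\E w^2$ \cite{agapiou}. At $\gamma=1/2$ we have $\E w^2=(81/64)^{d/4}$, whereas $N_d=\frac12(9/5)^{d/4}$. Stability therefore requires exponentially more samples than accuracy on bounded test functions.

Instability is a local notion, but its effect can be large.

\begin{proposition}\label{prop:tv}
Fix $\gamma>-1$ with $\gamma\ne0$, and $\epsilon\in(0,1/2)$. For each sufficiently large $N$ and all $d\ge d_0(N,\gamma,\epsilon)$, there is a one-parameter linear model through $p=\mathcal N(0,I_d)$ in which SGD satisfies
\[
\liminf_t\mathrm{TV}(p,q_{\theta_t})\ge\tfrac12-\epsilon\quad\text{almost surely.}
\]
\end{proposition}

\section{Sigmoid Pseudo-Spherical Contrastive Divergence}\label{sec:sigmoid}

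In this section, we remove the instability at no additional sampling cost. The proofs are given in Appendix~\ref{app:sigmoid}.

\subsection{The Estimator}
We now allow $N$ data points and $M$ model samples. With the samples held fixed, $\hat g$ is the gradient of $-\gamma^{-1}\log(W^+/W^-)$. Let
\[
\sigma=\frac{W^+}{W^++W^-}=\operatorname{sigmoid}\Big(\log\frac{W^+}{W^-}\Big).
\]
Differentiating $-4\sigma/\gamma$ instead gives
\begin{equation}\label{eq:sigmoid}
\tilde g=4\sigma(1-\sigma)\,\hat g
=\frac{4\sum_{i,j}w_\theta(x_i^+)w_\theta(x_j^-)\big(\nabla_\theta E_\theta(x_i^+)-\nabla_\theta E_\theta(x_j^-)\big)}{(W^++W^-)^2}.
\end{equation}
On each batch, only the length of the update changes. As $N=M\to\infty$, the share $\sigma$ tends to a constant in $(0,1)$ whenever the mean weights are finite. The large-batch stationary points are thus still those of the $\gamma$-score, whether or not the model is well specified.

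\subsection{Convergence and Robustness}
Suppose that the data are drawn from $(1-\varepsilon)p+\varepsilon\omega$, where $\omega$ is a contaminating distribution and $0\le\varepsilon<1$. We measure the relative weight of the outliers by
\[
b=\E_{z\sim\omega,\,x\sim p}\,\frac{w(z)}{w(z)+w(x)}.
\]

\begin{theorem}\label{thm:sigmoid}
For every linear model and all $N,M\ge1$, there are $\mu,C>0$, independent of $\varepsilon$ and $\omega$, such that
\[
\theta^\top\E\tilde g\ \ge\ (1-\varepsilon)^N\mu\|\theta\|^2-C\varepsilon b\|\theta\|\qquad(\theta\in\Theta).
\]
If $\varepsilon=0$, then SGD with $\tilde g$ converges to $0$ almost surely. With $\eta_t=1/(\mu(t+1))$, it satisfies $\E\|\theta_t\|^2\le4L^2/(\mu^2t)$ for $t\ge2$.
\end{theorem}

No condition on $H$ or on the range of the energy is needed. Also, for any fixed $\varepsilon<1$, all zeros of the mean update tend to the true parameter as $b\to0$. This is a finite-batch form of the robustness of the $\gamma$-score under heavy contamination \cite{fujisawa}.

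\subsection{Uniqueness}
Consider rescaling $\hat g$ by a function of $(W^+,W^-)$. If adding a constant to the energy is to have no effect, the factor must have the form $c(\sigma)$. The symmetry $c(\sigma)=c(1-\sigma)$ keeps the true parameter stationary when $N=M$.

\begin{theorem}\label{thm:unique}
Fix $\gamma\ne0$ and $N=M\ge3$. Let $c:[0,1]\to\mathbb R$ be continuous, with $c(\sigma)=c(1-\sigma)$. The following are equivalent:
\begin{enumerate}
\item For every target and every one-parameter linear model, $\E[c(\sigma)\hat g]$ has nonnegative derivative at $\theta=0$.
\item $c(\sigma)=c_0\,\sigma(1-\sigma)$ for some $c_0\ge0$.
\end{enumerate}
\end{theorem}

\section{Related Work}

\textbf{Biased stochastic gradients.} The analysis in \cite{yu} builds on \cite{chen} and needs growing batches. It covers nonconvex and misspecified problems, which Theorem~\ref{thm:sigmoid} does not. General results on biased stochastic approximation \cite{surendran} carry an error term that depends on the size of the bias, and they do not decide the sign of $\nabla h$. Okuno \cite{okuno} obtains unbiased gradients for $\gamma$-divergence minimization with a fixed number of samples, using normalized densities and an extra scale parameter. Convergence of CD in exponential families is studied in \cite{jiang,glaser}. There the bias comes from truncating a Markov chain, whereas our sampler is exact.

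\textbf{Self-normalized importance sampling.} The sample size needed for accuracy is described by the second moment of the weights \cite{agapiou} or by a relative entropy \cite{chatterjee}. Methods that reduce the bias include \cite{cardoso,zhang}. These works estimate an expectation under a given proposal. Our question concerns the derivative of the estimate with respect to the proposal, and its answer involves the \emph{smallest} weights, through $\E[1/w]$.

\textbf{Pooled normalization.} The closest precedent for \eqref{eq:sigmoid} is in drifting models \cite{deng}, which move generated samples by a difference of two kernel-weighted means. Their equilibrium follows from antisymmetry, just as $h(0)=0$ does here. Their pseudocode normalizes over the concatenated batch, which Franz et al.\ \cite[Appendix G]{franz} note is different from normalizing separately. We therefore claim no novelty for pooling as a formula. Our contributions are the convergence guarantee and the proof that stability forces it. Maximizing a softmax probability in place of its logarithm also appears in neighbourhood components analysis \cite{goldberger}, and the pair symmetrization that we use is familiar from pairwise conditional likelihood \cite{liang}.

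\section{Conclusion}
Strict propriety of the $\gamma$-score does not make the data distribution stable under its minibatch algorithm. Beyond batch size two, stability in all well-specified linear models is attainable exactly when $\int p^{1-\gamma}<\infty$, and it can require more samples than importance sampling itself. A sigmoid removes the problem. Our negative results assert that bad models exist, and they do not show that a particular neural architecture is unstable. The constant $\mu$ may be small in high dimension, and we have not tested the modified estimator experimentally.

\appendix

\section{Implementation of Sigmoid PS-CD}
With \texttt{x\_neg} detached from the sampler, the gradient of the following loss is \eqref{eq:sigmoid}.
\begin{verbatim}
a = torch.logsumexp(-gamma * energy(x_pos), dim=0)
b = torch.logsumexp(-gamma * energy(x_neg), dim=0)
loss = -4 / gamma * torch.sigmoid(a - b)   # PS-CD: -(a - b) / gamma
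\end{verbatim}

\section{Proofs for Section~\ref{sec:stability}}\label{app:stability}

\subsection{Proof of Proposition~\ref{prop:jacobian}}
We need a nonconvergence lemma of the type proved by Pemantle \cite{pemantle}, and we include its short proof.

\begin{lemma}\label{lem:escape}
In a one-parameter linear model, suppose that $[-\rho,\rho]$ lies in the interior of $\Theta$ and that $\theta h(\theta)<0$ for $0<|\theta|\le\rho$. Then SGD satisfies $\liminf|\theta_t|\ge\rho$ almost surely.
\end{lemma}

\begin{proof}
Let $\xi_t=-\operatorname{sgn}(\theta_t)(\hat g_t-h(\theta_t))$, with $\operatorname{sgn}0=1$. These are bounded martingale differences, so $\sum\eta_t\xi_t$ converges almost surely. Their conditional variances are at least $v=\min_\Theta\Var_pF_\theta(T)$. This is positive by continuity, since $T$ is nonconstant. For large $t$, the projection is inactive when $|\theta_t|\le\rho$, and then
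\begin{equation}\label{eq:abs}
|\theta_{t+1}|\ge|\theta_t|+\eta_t|h(\theta_t)|+\eta_t\xi_t .
\end{equation}
The steps and the tails of $\sum\eta_t\xi_t$ tend to zero. Hence $|\theta_t|$ crosses each interval with endpoints in $(0,\rho)$ downwards only finitely often. On the event $\liminf|\theta_t|<\rho$, it therefore converges. Summing \eqref{eq:abs} gives $\sum\eta_t|h(\theta_t)|<\infty$, so the limit is $0$.

It remains to show that the increasing events $C_t=\{|\theta_s|\le\rho\text{ for all }s\ge t,\ \theta_s\to0\}$ are null. By \eqref{eq:abs}, for large $t$ the event $C_t$ implies $Z_t:=\sum_{s\ge t}\eta_s\xi_s\le0$. Condition on the past $\mathcal F_t$, and put $n_t=\sum_{s\ge t}\eta_s^2$. Then $Z_t$ has mean zero and $\E Z_t^2\ge vn_t$, and Azuma's inequality gives $\E Z_t^4\le Cn_t^2$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\mathbb P(Z_t>0\mid\mathcal F_t)\ge\frac{(\E|Z_t|)^2}{4\E Z_t^2}\ge\frac{(\E Z_t^2)^2}{4\E Z_t^4}\ge c>0 .
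\]
Thus $\mathbb P(C_{t_0}\mid\mathcal F_t)\le1-c$ for all large $t$. L\'evy's zero--one law gives $\mathbb P(C_{t_0})=0$.
\end{proof}

Changing measure in the negative batch gives
\[
h(\theta)=\E\Big[F_\theta(T)\Big(1-\prod_i\frac{q_\theta(x_i)}{p(x_i)}\Big)\Big].
\]
Uniformly in the batch, the product equals $1-\theta^\top(S(T)-\E S(T))+O(\|\theta\|^2)$, and $F_\theta(T)=F(T)+O(\|\theta\|)$. Hence $h(0)=0$ and $\nabla h(0)=\Cov(F(T),S(T))$.

If $N$ is stable, then $\theta^\top h(\theta)\ge c\|\theta\|^2$ near $0$, which proves part 1. If $Q_N(f)<0$, take $T=f$. Then $h'(0)<0$, and Lemma~\ref{lem:escape} applies for small $\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:decomp}}
Let $\phi(t)=\E e^{-tw}$. The identity $1/y=\int_0^\infty e^{-ty}dt$ gives
\begin{equation}\label{eq:laplace}
a_N(y)=\int_0^\infty ye^{-ty}\phi(t)^{N-1}dt .
\end{equation}

\textbf{(a)} Since $Q_N$ is unchanged by adding a constant to $f$, assume $\E_\pi f=0$. Then $\E F(f)=0$, so
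\[
Q_N(f)=\E_\pi f^2+N(N-1)\,\E[s_1f(x_1)f(x_2)].
\]
Put $\chi(t)=\E[(1-e^{-tw})f]$. The same integral identity gives
\[
\E[s_1f(x_1)f(x_2)]=\int_0^\infty\chi'\,(\E f-\chi)\,\phi^{N-2}dt
=\E f\cdot\E[a_{N-1}(w)f]-\frac12\int_0^\infty\chi^2\,d(-\phi^{N-2}).
\]
The boundary terms in the integration by parts vanish because $\chi(0)=0$, $\phi(\infty)=0$ and $N\ge3$. By \eqref{eq:UV}, $\E f=\Cov_\pi(U,f)$ and $N(N-1)\E[a_{N-1}(w)f]=\Cov_\pi(V,f)$. This proves (a), with
\begin{equation}\label{eq:R}
R_N(f)=\frac{N(N-1)}2\int_0^\infty\chi^2\,d(-\phi^{N-2})\qquad(\E_\pi f=0).
\end{equation}

\textbf{(b)} By \eqref{eq:laplace}, the value of $V$ at $w=y$ is the mean of $(N-1)(1/\phi(t)-1)$ under the density proportional to $e^{-ty}\phi(t)^{N-1}$. This function of $t$ is nonnegative and strictly increasing. The derivative of its mean in $y$ is minus its covariance with $t$, and so is negative. H\"older's inequality for the probability measure $ye^{-ty}dt$ gives $a_{N-1}\le a_N^{(N-2)/(N-1)}$, which is the stated bound. It implies $V^2\le(N-1)^2/a_N$, and hence $\E_\pi V^2\le N(N-1)^2$.

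\textbf{(c)} Jensen's inequality gives $a_N(y)\ge y/(y+N-1)$. Therefore
\[
\E_\pi U^2=\E\frac1{Na_N(w)}\le\frac{1+(N-1)H}{N}\le H .
\]
Conversely, suppose $\E_\pi U^2<\infty$. Since $a_3\ge a_N$, the number $A=\E[1/a_3(w)]$ is finite. Let $J(y)=\E[1/(y+w_2+w_3)]$. Then $J$ decreases, and $yJ(y)=a_3(y)$ increases from $a_3(0+)=0$. Treating $w\le y$ and $w\ge y$ separately gives $a_3(w)/(y+w)\le J(y)$. Hence
\begin{equation}\label{eq:J}
\E\frac1{y+w}\le AJ(y).
\end{equation}
By independence,
\[
-J'(y)=\E\frac1{(y+w_2+w_3)^2}\le\E\frac1{(y+w_2)(y+w_3)}\le A^2J(y)^2 .
\]
Thus $(1/J)'\le A^2$. If $J(0+)$ were infinite, we would get $yJ(y)\ge A^{-2}$ for all $y>0$, contradicting $a_3(0+)=0$. So $J(0+)<\infty$, and letting $y\to0$ in \eqref{eq:J} gives $H<\infty$. \qed

\medskip
We record a consequence for $H<\infty$. In a Hilbert space of dimension at least two, the infimum of $\langle u,f\rangle\langle v,f\rangle$ over unit vectors $f$ is $\frac12(\langle u,v\rangle-\|u\|\|v\|)$. Since bounded functions are dense in $L^2(\pi)$,
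\begin{equation}\label{eq:lambda}
0\le1+\tfrac12\Big(\Cov_\pi(U,V)-\sqrt{\Var_\pi U\,\Var_\pi V}\Big)-\lambda_N\le\sup_f\frac{R_N(f)}{\Var_\pi f}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
We have $Q_1(f)=\Var f$. For $N=2$, assume $\E f=0$. By symmetry, $\E[s_1f(x_1)f(x_2)]=\frac12(\E f)^2=0$. Thus $Q_2(f)=2\E[s_1f(x_1)^2]$, which is positive for nonconstant $f$.

Suppose $H=\infty$ and $N\ge3$. Then $w$ is nonconstant, and so is $V$. Choose a bounded $g$ with $\Cov_\pi(V,g)=-D<0$. By Lemma~\ref{lem:decomp}(c), the bounded functions
\[
f_k=\frac{U\mathbf 1_{U\le k}}{\E_\pi[U^2\mathbf 1_{U\le k}]}
\]
satisfy $\E_\pi[Uf_k]=1$ and tend to $0$ in $L^2(\pi)$. Parts (a) and (b) of the lemma give
\[
\limsup_{k\to\infty}Q_N(g+tf_k)\le\Var_\pi g-(\Cov_\pi(U,g)+t)D .
\]
The right side is negative for large $t$.

If $H<\infty$, then $m_2\le\delta\to0$ as $N\to\infty$, by dominated convergence. Theorem~\ref{thm:asymptotic}, proved next, gives $\lambda_N\to1$. \qed

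\subsection{Proof of Theorem~\ref{thm:asymptotic}}
Let $r=wp$ and $z=w/N$, so that $\zeta=z/(1+z)$ and $\delta=\E_r\zeta^2$. Note that $m_0\le1$ and $m_1^2\le m_2\le\delta$. Jensen's inequality gives $\sqrt\delta\ge\E[w^2/(w+N)]\ge1/(N+1)$, so $N\to\infty$.

\textbf{Step 1: the Laplace transform.} Put $\psi(\tau)=\phi(\tau/N)$. Then
\[
N(1-\psi(\tau))=\E_r\frac{1-e^{-\tau z}}{z}\le\tau .
\]
Since $z\to0$ in $r$-probability, $N(1-\psi(\tau))\to\tau$ for each $\tau$.

Let $\tau_0=(8\delta)^{-1/2}$. For small $\delta$, Markov's inequality gives $r(z\le1/\tau_0)\ge1/2$. Hence $N(1-\psi)\ge\tau/4$ and $\psi^N\le e^{-\tau/4}$ on $[0,\tau_0]$. For larger $\tau$, we use Jensen's inequality in the variable $1/w$:
\[
\phi(t)\le\E\frac1{1+tw}\le\frac1{1+t/H}.
\]
For $N\ge18$ we have $\psi^{N-3}\le\psi^{N/3}\psi^{N/3}$, and these two bounds give
\[
\int_{\tau_0}^\infty\tau^4\psi^{N-3}d\tau\le e^{-\tau_0/12}\int_0^\infty\tau^4\Big(1+\frac{\tau}{NH}\Big)^{-N/3}d\tau\le CH^5e^{-\tau_0/12}.
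\]
This tends to zero because $\tau_0/\log(eH)\to\infty$. Together with dominated convergence on $[0,\tau_0]$, we obtain, for $j=1,2,3$,
\begin{equation}\label{eq:L1}
\begin{gathered}
\int_0^\infty(1+\tau^4)\,|\psi^{N-j}-e^{-\tau}|\,d\tau\to0,\\
\int_0^\infty(1+\tau)\,|(N-1)(1-\psi)\psi^{N-2}-\tau e^{-\tau}|\,d\tau\to0 .
\end{gathered}
\end{equation}

\textbf{Step 2: uniform estimates.} By \eqref{eq:laplace}, $a_N(w)=zA_0(z)$ and $V=v(z):=A_1(z)/A_0(z)$, where
\[
A_0(z)=\int_0^\infty e^{-\tau z}\psi^{N-1}d\tau,\qquad A_1(z)=\int_0^\infty e^{-\tau z}(N-1)(1-\psi)\psi^{N-2}d\tau .
\]
By \eqref{eq:L1}, $A_0\to(1+z)^{-1}$ and $A_1\to(1+z)^{-2}$ uniformly, together with their first derivatives. So $v\to(1+z)^{-1}$ in $C^1$ on each interval $[0,Z]$. It follows that
\begin{equation}\label{eq:uniform}
a_N(w)=(1+o(1))\zeta,\qquad v(0)-V=(1+o(1))\zeta,
\end{equation}
uniformly for $0<z\le Z$. For $z\ge Z$, we have $Z/(1+Z)\le\zeta\le a_N(w)\le1$ and $0\le V\le v(Z)$. Letting $Z$ grow shows that \eqref{eq:uniform} holds uniformly for all $z>0$.

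\textbf{Step 3: moments.} By \eqref{eq:uniform}, $\pi=(1+o(1))N\zeta p$ uniformly. Since $\E[1/(N\zeta)]=H+1/N$,
\begin{gather*}
\Var_\pi U=H-1+o(H),\qquad\Var_\pi V=m_2-m_1^2+o(m_2),\\
|\Cov_\pi(U,V)|=|\E_pV-\E_\pi V|\le2(\E\zeta+m_1)\le2(1/N+\sqrt\delta)\to0 .
\end{gather*}

\textbf{Step 4: the remainder.} Let $\E_\pi f=0$ and $k_\tau=(1-e^{-\tau z})/a_N(w)$. Then $N\chi(\tau/N)=\E_\pi[(k_\tau-\tau)f]$. We have
\[
\Big|\frac{1-e^{-\tau z}}{\zeta}-\tau\Big|=\Big|\Big(\frac{1-e^{-\tau z}}z-\tau\Big)+(1-e^{-\tau z})\Big|\le2(1+\tau^2)\zeta,
\]
because the two terms have opposite signs and each has size at most $(1+\tau^2)\min(1,z)$. By \eqref{eq:uniform} and $\E_\pi\zeta^2\to0$, this gives $\|k_\tau-\tau\|_{L^2(\pi)}\le o(1)(1+\tau^2)$ uniformly in $\tau$. Since $|\psi'|\le1/N$, equations \eqref{eq:R} and \eqref{eq:L1} yield
\[
R_N(f)\le o(1)\Var_\pi f\int_0^\infty(1+\tau^2)^2\psi^{N-3}d\tau=o(1)\Var_\pi f ,
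\]
uniformly in $f$. Substituting Steps 3 and 4 into \eqref{eq:lambda} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:gaussian}}
Here $w=(1+\gamma)^{d/2}e^{-\gamma\|x\|^2/2}$. For $\beta>-1/\gamma$ we have $\E w^\beta=e^{d\Lambda(\beta)}$, where
\[
\Lambda(\beta)=\tfrac\beta2\log(1+\gamma)-\tfrac12\log(1+\beta\gamma).
\]
This function is strictly convex, with $\Lambda(0)=\Lambda(1)=0$. Put $\ell_\beta=\Lambda'(\beta)$ and define $I(\ell_\beta)=\beta\ell_\beta-\Lambda(\beta)$. Since $\log w$ is a sum of $d$ i.i.d.\ terms, Cram\'er's theorem \cite[Theorem 2.2.3]{dembo} gives
\[
p(w\ge e^{d\ell_\beta})=e^{-dI(\ell_\beta)+o(d)}\quad(\beta\ge0),\qquad p(w\le e^{d\ell_\beta})=e^{-dI(\ell_\beta)+o(d)}\quad(\beta\le0).
\]
We have $H=e^{d\Lambda(-1)}$ and $N_d=\frac12e^{d\nu_*}$, where $2\nu_*=\Lambda(-1)+\Lambda(3)$. The assumption $\gamma\ge1/3$ enters only through
\begin{equation}\label{eq:gap}
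4(\nu_*-\ell_3)=\frac{2\gamma}{1+3\gamma}-\log\big((1-\gamma)(1+3\gamma)\big)\ge\frac13-\log\frac43>0 .
\end{equation}
By passing to subsequences, it suffices to consider $N=N(d)\ge3$ with $d^{-1}\log N\to\nu\in[0,\infty]$. We show that $\lambda_N=1-(1+o(1))N_d/N+o(1)$ if $\nu>\ell_3$, and that $\lambda_N\to-\infty$ otherwise. With \eqref{eq:gap}, this proves the theorem.

\textbf{Case 1: $\nu>\ell_3$.} Strict convexity gives $\Lambda(3)<2\ell_3$. So $\delta\le\E w^3/N^2$ is exponentially small, and Theorem~\ref{thm:asymptotic} applies. Under the law proportional to $w^3p$, we have $d^{-1}\log w\to\ell_3$ and hence $z\to0$ in probability. Therefore
\[
m_2=N^{-2}\E[w^3(1+z)^{-3}]\sim\E w^3/N^2 .
\]
Also $m_1^2\le(\E w^2)^2/N^2=o(m_2)$, because $2\Lambda(2)<\Lambda(3)$. The formula for $\lambda_N$ follows.

\textbf{Case 2: $\nu=\ell_\beta$ with $1<\beta\le3$.} For small $k>0$, the bound $\delta\le N^{-k}\E w^{1+k}$ is exponentially small, since $\nu>\ell_1$. So Theorem~\ref{thm:asymptotic} applies again. Next,
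\[
m_2\ge\tfrac N8\,p(w\ge N)=\exp\big\{d[\Lambda(\beta)-(\beta-1)\ell_\beta]+o(d)\big\}.
\]
The bracket decreases in $\beta$ for $\beta\ge1$. It is thus at least $\Lambda(3)-2\ell_3$, which exceeds $-\Lambda(-1)$ by \eqref{eq:gap}. Hence $Hm_2\to\infty$. With $\beta'=(1+\beta)/2\le2$, we have $m_1\le N^{1-\beta'}\E w^{\beta'}$. Since $2\Lambda(\beta')<\Lambda(\beta)$, this gives $m_1^2=o(m_2)$. So $\lambda_N\to-\infty$.

\textbf{Case 3: $0\le\nu\le\ell_1$.} By \eqref{eq:lambda}, it suffices to prove that, for some $c>0$,
\[
\text{(i) }\Var_\pi U\ge e^{cd},\qquad\text{(ii) }\Cov_\pi(U,V)\le e^{o(d)},\qquad\text{(iii) }\Var_\pi V\ge e^{-o(d)}.
\]
In each part, $\kappa>0$ denotes a small constant.

(i) Let $B=\{w\le e^{(\ell_0-10\kappa)d}\}$ and $B'=\{w\le e^{(\ell_0-9\kappa)d}\}$. Both $V$ and $\mathbf 1_B$ decrease with $w$, so their covariance is nonnegative. By \eqref{eq:UV} and induction, $\pi_N(B)\le\pi_3(B)$. If a batch of three has a point outside $B'$, then $B$ receives at most a fraction $2e^{-\kappa d}$ of the weight. Thus Cauchy--Schwarz gives
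\[
\E_\pi U^2\ge\frac{p(B)^2}{\pi(B)}\ge\frac{p(B)^2}{p(B')^3+2e^{-\kappa d}} .
\]
We have $I(\ell_0-t)\sim t^2/(2\Lambda''(0))$ as $t\to0$, and $3\cdot9^2>2\cdot10^2$. So the right side grows exponentially when $\kappa$ is small.

(ii) Let $u(x)=p(w\le w(x))$, which is uniform on $(0,1)$ under $p$. Put $y=1/a_N(w)$. Considering the event that a given point has the largest weight gives $a_N(w)\ge u^{N-1}/N$. Hence $y^{1/(N-1)}\le\min(2/u,\sqrt y)$. By Lemma~\ref{lem:decomp}(b),
\[
V\le y^{1/(N-1)}\log y\le y^{2\kappa}(2/u)^{1-4\kappa}\,y^\kappa/\kappa .
\]
Apply H\"older's inequality with exponents $1/(3\kappa)$ and $1/(1-3\kappa)$, and use $\E y\le NH$. This gives $\Cov_\pi(U,V)\le\E_pV\le C_\kappa(NH)^{3\kappa}$. Since $\log(NH)=O(d)$ and $\kappa$ is arbitrary, (ii) follows.

(iii) Take $g=\log w$, and write $g_i=g(x_i)$. Deleting point $i$ from the batch decreases $F(g)$ by $\frac{s_i}{1-s_i}(g_i-F(g))$. Summing over $i$ and using \eqref{eq:UV}, we obtain
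\[
-\Cov_\pi(V,g)=\E\sum_{i<j}s_is_j\Big(\frac1{1-s_i}-\frac1{1-s_j}\Big)(g_i-g_j).
\]
Every term is nonnegative. If $s_1\ge2/3$, the terms with $i=1$ sum to at least $s_1(1-s_1)\frac{\log2}{2(1-s_1)}\ge\frac{\log2}3$. Therefore
\[
-\Cov_\pi(V,g)\ge\tfrac{\log2}3\,P,\qquad P=N\,\mathbb P(w_1\ge2W'),\qquad W'=w_2+\dots+w_N .
\]
The ratio $\pi/p$ decreases with $\|x\|$, so $\Var_\pi g\le\frac{\gamma^2}4\E_p\|x\|^4=O(d^2)$. By Cauchy--Schwarz, it remains to show that $P\ge e^{-o(d)}$.

Since $I(\ell_0)=0$ and $I(\ell_1)=\ell_1$, we can choose $\beta\in[0,1]$ with $I(\ell_\beta)=\nu$. We claim that $W'\le e^{(\ell_\beta+\kappa)d}$ with probability tending to one. For $\beta>0$, this follows from Markov's inequality and
\[
\E (W')^\beta\le Ne^{d\Lambda(\beta)}=e^{d\beta\ell_\beta+o(d)} .
\]
For $\beta=0$, it follows from $N=e^{o(d)}$ and a union bound on the events $w_i>e^{(\ell_0+\kappa/2)d}$. Consequently, for large $d$,
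\[
P\ge\tfrac N2\,p\big(w\ge2e^{(\ell_\beta+\kappa)d}\big)=e^{d(\nu-I(\ell_\beta+\kappa))+o(d)} .
\]
Letting $\kappa\to0$ proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:tv}}
Choose $\rho>0$ with $\operatorname{sigmoid}(-\rho)<\epsilon$, and put $\kappa=\frac12\operatorname{sigmoid}(-\rho)$. Let $B$ be the set where $w$ is below its median. Let $A$ be the set where $w$ is above its $(1-1/N)$-quantile. Take $f=\mathbf 1_B+\kappa\mathbf 1_A$, $T=-f$ and $\Theta=[-\rho-1,\rho+1]$.

The probabilities $u_t=q_t(B)$ and $\alpha_t=q_t(A)$ do not depend on $d$, and they satisfy
\[
u_t'=u_t(1-u_t-\kappa\alpha_t)>0,\qquad\alpha_t'=\alpha_t(\kappa-u_t-\kappa\alpha_t).
\]
In a batch from $q_t$, let $x^*$ be the point with the largest $w$. The mean of $f(x^*)$ is
\[
\Psi(t)=u_t^N+\kappa\big(1-(1-\alpha_t)^N\big).
\]
As $N\to\infty$, uniformly on $[-\rho,\rho]$, we have $u_t\to\operatorname{sigmoid}(t)\ge2\kappa$, and $N\alpha_t$ stays between two positive constants. The derivative of the first term of $\Psi$ tends to zero, while that of the second stays below a negative constant. Fix $N$ so large that $\Psi'<0$ on $[-\rho,\rho]$, $u_{-\rho}<\epsilon$ and $u_\rho>1-\epsilon$.

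Differentiating along the exponential family gives
\[
h(\theta)=\int_0^\theta\Cov_{q_t}(F_\theta(f),S(f))\,dt,\qquad\Psi'(t)=\Cov_{q_t}(f(x^*),S(f)).
\]
As $d\to\infty$, the central limit theorem shows that all gaps $|\log w_i-\log w_j|$, $i\ne j$, tend to infinity in probability. The ratios $q_t/p$ and $w_\theta/p^\gamma$ are bounded above and below, uniformly in $d$. Hence $F_\theta(f)-f(x^*)\to0$ in probability, and the integrand converges to $\Psi'(t)$, uniformly for $|t|,|\theta|\le\rho$.

For large $d$, we therefore have $\theta h(\theta)<0$ on $0<|\theta|\le\rho$. Lemma~\ref{lem:escape} gives $\liminf|\theta_t|\ge\rho$. The result follows from $\mathrm{TV}(p,q_\theta)\ge|u_\theta-\frac12|$ and the monotonicity of $u_\theta$. \qed

\section{Proofs for Section~\ref{sec:sigmoid}}\label{app:sigmoid}

\subsection{Proof of Theorem~\ref{thm:sigmoid}}
Let $R$ be the total $w_\theta$-weight of $N-1$ contaminated data points and $M-1$ model samples. Define
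\[
K(x,y)=4NM\,\E\frac{w_\theta(x)w_\theta(y)}{(w_\theta(x)+w_\theta(y)+R)^2}.
\]
This kernel is positive and \emph{symmetric}. By \eqref{eq:sigmoid}, $\E\tilde g=(1-\varepsilon)G_p+\varepsilon G_\omega$, where
\[
G_p=\iint K(x,y)(T(x)-T(y))\,p(x)q_\theta(y)\,dx\,dy,
\]
and $G_\omega$ is defined in the same way with $\omega$ in place of $p$. Put $f=\theta^\top T$ and $Z=\E e^{-f}$, so that $p=Ze^fq_\theta$. Symmetrizing in $x$ and $y$ gives
\[
\theta^\top G_p=\frac Z2\iint K(x,y)\,(f(x)-f(y))\,(e^{f(x)}-e^{f(y)})\,q_\theta(x)q_\theta(y)\,dx\,dy .
\]
Since $T$ and $\Theta$ are bounded, $f$ is bounded, and $Z$, $q_\theta/p$ and $w_\theta/w$ lie between positive constants. Restricting to the event that the $N-1$ data points in $R$ are clean gives $K\ge c(1-\varepsilon)^{N-1}K_0$, where $K_0$ is the kernel at $\theta=0$, $\varepsilon=0$. Consequently,
\[
\theta^\top G_p\ge c'(1-\varepsilon)^{N-1}\iint K_0(x,y)\big(\theta^\top(T(x)-T(y))\big)^2p(x)p(y)\,dx\,dy .
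\]
This quadratic form is positive definite, because $K_0>0$ and $\Cov_p(T)\succ0$. Hence $\theta^\top G_p\ge(1-\varepsilon)^{N-1}\mu\|\theta\|^2$ for some $\mu>0$.

Summing over the model samples in \eqref{eq:sigmoid} gives, with $z\sim\omega$,
\[
\|G_\omega\|\le8NL\,\E\frac{w_\theta(z)W^-}{(w_\theta(z)+W^-)^2}\le8NL\,\E\frac{w_\theta(z)}{w_\theta(z)+w_\theta(x_1^-)}\le Cb .
\]
This proves the inequality in the theorem.

Now let $\varepsilon=0$. Since $\|\tilde g\|\le2L$ and the projection is nonexpansive,
\[
\E[\|\theta_{t+1}\|^2\mid\mathcal F_t]\le(1-2\mu\eta_t)\|\theta_t\|^2+4L^2\eta_t^2 .
\]
Thus $\|\theta_t\|^2+4L^2\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale, and $\sum\eta_t\E\|\theta_t\|^2<\infty$. It follows that $\theta_t\to0$ almost surely.

For $\eta_t=1/(\mu(t+1))$, put $A=4L^2/\mu^2$ and $e_t=\E\|\theta_t\|^2$. Then $e_{t+1}\le\frac{t-1}{t+1}e_t+\frac A{(t+1)^2}$. This gives $e_2\le A/4$, and $e_t\le A/t$ follows by induction. \qed

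\subsection{Proof of Theorem~\ref{thm:unique}}
Let $F^\pm$ and $S^\pm$ refer to the two batches. At $\theta=0$, the mean of $c(\sigma)(F^+(f)-F^-(f))$ is zero, by symmetry of $c$. This remains true for any other common weight function. The expansion in the proof of Proposition~\ref{prop:jacobian} therefore shows that, for $T=f$, the derivative in question is
\[
Q^c(f)=\E\big[c(\sigma)(F^-(f)-F^+(f))\,S^-(f)\big].
\]
Condition 2 implies condition 1 by Theorem~\ref{thm:sigmoid}. Conversely, assume that $Q^c\ge0$ for every target.

Any finite list of positive probabilities $p_k$ and positive weights $y_k$ can be realized by a target. Indeed, take the density $y_k^{1/\gamma}$ on an interval of length $p_ky_k^{-1/\gamma}$, for each $k$. We may therefore work with finitely many states and arbitrary weights.

\textbf{Step 1: unequal batches must cancel.} Fix such a distribution $p_0$ and a function $g$ on its states. Mix in a new state $B$ with probability $u$, set $g(B)=0$, and take $f=g+(t/u)\mathbf 1_B$. Let the weight of $B$ tend to zero, and then let $u\to0$.

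After the first limit, $F^\pm(\mathbf 1_B)$ is nonzero only when the whole batch lies in $B$. The terms of $Q^c(f)$ that contain it are thus $O(u^{N-2})$, and they vanish in the limit because $N\ge3$. Conditioning on $x_1^-\in B$ in the remaining cross term gives
\[
Q^c(f)\longrightarrow Q^c_{p_0}(g)+tN\,\E_{p_0}\big[c(\sigma)(F^-(g)-F^+(g))\big],
\]
where the last expectation uses $N$ positive and $N-1$ negative points. Since $t\in\mathbb R$ is arbitrary, this expectation is zero.

Apply this to distributions with $2N-1$ states. The expectation is a homogeneous polynomial of degree $2N-1$ in their probabilities, so it vanishes identically. Consider the coefficient of the product of all the probabilities. It shows that, for any $2N-1$ points with given weights and values of $g$,
\begin{equation}\label{eq:split}
\E_{\rm split}\big[c(\sigma)(F^-(g)-F^+(g))\big]=0,
\end{equation}
where the points are split uniformly at random into $N$ positives and $N-1$ negatives.

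\textbf{Step 2: one point.} Keep one point with $g=1$. Give the others $g=0$ and let their weights tend to zero. Then \eqref{eq:split} becomes $(N-1)c(0)-Nc(1)=0$. By symmetry, $c(0)=c(1)=0$.

\textbf{Step 3: three points.} Now keep three points, with normalized weights $s_1,s_2,s_3$, values $g_1,g_2,g_3$ and weighted mean $F$. Let the other weights tend to zero. Splits that put all three points on one side contribute nothing, by Step 2.

Point $i$ is the only negative among the three with probability proportional to $N(N-1)^2$. It is the only positive with probability proportional to $N(N-1)(N-2)$, with the same constant. These two splits contribute $\pm c(s_i)(g_i-F)/(1-s_i)$. Since the probabilities differ, \eqref{eq:split} gives
\[
\sum_{i=1}^3s_i\,k(s_i)\,(g_i-F)=0,\qquad k(s)=\frac{c(s)}{s(1-s)} .
\]
Choose $g_i=k(s_i)$. The sum is then the weighted variance of the three numbers $k(s_i)$, so they are equal. Thus $k(s)=k(s')$ whenever $s+s'<1$, and $k$ is a constant $c_0$ on $(0,1)$. Finally, Theorem~\ref{thm:sigmoid} shows that a negative $c_0$ would violate condition 1. \qed

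\end{document}
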